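# The asymptotic approximability of multi-index transshipment problems with triangle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multi-index transshipment problem, integer demand vectors at the points of a metric space must be met by shipments of finitely many fixed types. A shipment serves several points, and its cost is the least weighted length of a connected graph on them, chosen from a fixed list. One example is $k$-dimensional assignment with decomposable costs, when dummy groups of coincident points may be added. We attach an explicit constant $\lambda$ to every such problem. A fixed number of ordinary transportation problems yields a solution of cost at most $\lambda+\epsilon$ times the linear programming bound, plus a constant multiple of the length of a minimum spanning tree on the demand points. Unless NP $\subseteq$ BPP, no polynomial algorithm achieves $\lambda-\epsilon$, whatever the multiple. The same holds for integer multicommodity flows priced by any fixed norm, and $\lambda$ is then the absolute projection constant of the dual norm. The lower bound also holds for assignment without dummy points. In particular, under the same assumption, the ratio $\frac43$ of Crama and Spieksma is optimal; it is the projection constant of the regular hexagon.

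**Keywords:** Integer programming; multi-index assignment; multicommodity flows; hardness of approximation; projection constants

## 1. Introduction

In the $k$-dimensional assignment problem, $k$ sets of $n$ points are to be divided at minimum cost into $n$ groups, each containing one point of every set. Suppose that the points lie in a metric space, and that a group with distance matrix $D$ costs

$$c(D)=\min_{w\in\mathcal W}\ \sum_{a<a'}w_{aa'}D_{aa'}. \tag{1}$$

Here $\mathcal W$ is a finite list of nonnegative rational weightings, each supported on a connected graph spanning $\{1,\dots,k\}$. Distance matrices satisfy the triangle inequalities and may have zero entries.

For $k=3$, Crama and Spieksma (1992) studied the perimeter (problem $T\Delta$) and the sum of the two shortest sides (problem $S\Delta$). They proved NP-hardness, and obtained the ratio $\frac43$ by combining bipartite matchings. Bandelt, Crama and Spieksma (1994) treated sum, star, tree and tour costs for larger $k$, all of which have the form (1). Queyranne and Spieksma (1997) extended the approach to transportation problems. NP-hardness persists in the plane (Spieksma and Woeginger, 1996; Ćustić, Klinz and Woeginger, 2015).

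These heuristics all reduce the problem to two-index problems, and each cost function has needed its own analysis. We ask what determines the best ratio, and whether any other method can do better. We answer both questions, in an asymptotic sense, for the following class of problems.

A *model* $\mathcal M$ consists of a dimension $d$ and finitely many *types*. A type $\tau$ has $k_\tau\ge2$ *loads* $z_{\tau1},\dots,z_{\tau k_\tau}\in\mathbb Z^d$ with sum zero, and a cost function $c_\tau$ of the form (1). The loads of all types together generate $\mathbb Z^d$.

An instance of the *transshipment problem* $P(\mathcal M)$ is a finite rational metric space $X$ with demands $b:X\to\mathbb Z^d$ of sum zero. A *shipment* consists of a type $\tau$ and points $x_1,\dots,x_{k_\tau}$, not necessarily distinct. It delivers $z_{\tau a}$ at $x_a$, and it costs $c_\tau(D)$, where $D$ is the distance matrix of its points. A *solution* is a family of shipments, with nonnegative integer multiplicities, that delivers $b$.

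We write OPT for the minimum cost, and LP for the minimum with real multiplicities. We write MST for the length of a minimum spanning tree on the points with nonzero demand. Two examples motivate the definition.

*Assignment.* Take $d=k-1$ and a single type, whose loads are the unit vectors $z_1,\dots,z_{k-1}$ and $z_k=-(1,\dots,1)$. If the $a$-th set has $n_a(x)$ points at $x$, put $b(x)=\sum_an_a(x)z_a$. Then $P(\mathcal M)$ is the assignment problem in which one may first add dummy groups of $k$ coincident points, one to each set.

*Vector flows.* Types with two loads $z,-z$ describe integer flows of $d$ commodities, where the price per unit length depends on the vector carried by an edge. Prices given by a norm arise in multi-material transport (Marchese, Massaccesi and Tione, 2019). The maximum norm gives robust network design with $d$ scenarios (Buchheim, Liers and Sanità, 2011).

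We now define the constant of a model. For a nonempty proper subset $S$ of $\{1,\dots,k_\tau\}$, let $z_\tau(S)=\sum_{a\in S}z_{\tau a}$. Let $\delta_S$ be the distance matrix equal to 1 between $S$ and its complement, and to 0 elsewhere. Placing $S$ at one point and its complement at another *moves* $z_\tau(S)$ at price $c_\tau(\delta_S)$ per unit length. Put

$$N(v)=\min\Big\{\sum_{\tau,S}\alpha_{\tau S}\,c_\tau(\delta_S):\ \alpha\ge0,\ \sum_{\tau,S}\alpha_{\tau S}\,z_\tau(S)=v\Big\}. \tag{2}$$

Complementing $S$ negates $z_\tau(S)$, so $N$ is a norm on $\mathbb R^d$. Its dual norm is denoted by $N^*$.

For a real vector $\mu$ of sum zero, let $W_D(\mu)$ be the value of the ordinary transportation problem with net demands $\mu$ and distances $D$. This is a seminorm in $\mu$, and it is continuous, nondecreasing and homogeneous in $D$. For $h\in\mathbb R^d$, write $h\cdot z_\tau=(h\cdot z_{\tau a})_a$.

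A *decomposition* is an expression of the $d\times d$ identity matrix as a finite sum $I=\sum_rv_rh_r^{T}$. Its *ratio* is the least $\Lambda$ such that

$$\sum_rN(v_r)\,W_D(h_r\cdot z_\tau)\le\Lambda\,c_\tau(D)\quad\text{for all }\tau\text{ and }D. \tag{3}$$

We define $\lambda=\lambda(\mathcal M)$ as the infimum of these ratios.

Our main result concerns polynomial algorithms with a guarantee of the form $\alpha\,\mathrm{OPT}+C\,\mathrm{MST}$, where $C$ is an arbitrary constant. **For every model, unless NP $\subseteq$ BPP, the infimum of the attainable factors $\alpha$ is exactly $\lambda$.** As in bin packing, this is an asymptotic ratio: the additive term does not grow when the demands are scaled up. The term disappears if all demands are multiples of a suitable constant. With no complexity assumption, $\lambda$ is also the integrality gap in the same asymptotic sense.

For vector flows, $\lambda$ is a projection constant in the sense of Grünbaum (1960). Results of Banach space theory thus become exact approximability thresholds, such as $4/\pi$ for two commodities with Euclidean prices.

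The hardness proof starts from the 2-to-2 Games Theorem. Thinning a constraint graph by sampling goes back to Trevisan (2001); see also Lee and Manurangsi (2024). Random graphs with few short cycles were used for hardness of network design by Andrews (2004). Lemma 1 adapts the trace duality used for projection constants (see Garling and Gordon, 1971).

The lower bounds are proved in Section 2, and the algorithm is given in Section 3. Section 4 treats vector flows and assignment problems.

## 2. Complexity of $P(\mathcal M)$

A *$1/m$-integral solution* is defined like a solution, with multiplicities in $\frac1m\mathbb Z$.

**Theorem 1.** *Fix a model, $\epsilon>0$, $C\ge0$ and an integer $m\ge1$. Unless* NP $\subseteq$ BPP, *no polynomial algorithm always returns a solution of cost at most $(\lambda-\epsilon)\mathrm{OPT}+C\,\mathrm{MST}$. This remains true if all demands are divisible by $m$ and the algorithm may return a $1/m$-integral solution.*

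**Theorem 2.** *For every model, $\epsilon>0$ and $C\ge0$, some instance satisfies $\mathrm{OPT}>(\lambda-\epsilon)\mathrm{LP}+C\,\mathrm{MST}$.*

We first build a finite network with a fractional plan of cost about 1, together with prices at which its deliveries are worth about $\lambda$. Shipments confined to a tree cannot deliver much more value than they cost. We then combine the network with a game. A good labelling of the game gives an integral version of the plan. If there is no good labelling, every cheap solution is essentially confined to trees.

We write $\|b\|=\sum_xN(b(x))$ and $\langle\phi,b\rangle=\sum_x\phi(x)\cdot b(x)$. Let $k=\max k_\tau$. There is a constant $\kappa$, depending only on the model, such that

$$\sum_aN(z_{\tau a})\le\kappa,\qquad \max_{a,a'}D_{aa'}\le\kappa\,c_\tau(D), \tag{4}$$

and such that every $v\in\mathbb Z^d$ can be moved with integer multiplicities at price at most $\kappa N(v)$ per unit length.

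### 2.1. Templates

**Lemma 1.** *For every $\epsilon>0$ there are finitely many types $\tau_s$ (repetitions allowed), rational distance matrices $D_s$ with positive off-diagonal entries, and a $d\times d$ matrix $A$, such that $\sum_sc_{\tau_s}(D_s)\le1+\epsilon$, $\operatorname{tr}A\ge\lambda$, and*

$$N^*(Ah)\le\psi(h):=\sum_sW_{D_s}(h\cdot z_{\tau_s})\quad\text{for all }h. \tag{5}$$

**Proof.** By (4), the set $\mathcal K=\{(\tau,D):c_\tau(D)=1\}$ is compact. The left-hand sides of (3), over all decompositions, form a convex set of continuous functions on $\mathcal K$. This set is disjoint from the open convex set of functions with maximum below $\lambda$. Separating the two sets gives a probability measure $\pi$ on $\mathcal K$ under which every such left-hand side has mean at least $\lambda$.

Partition $\mathcal K$ into finitely many small Borel pieces, each of a single type. Dominate the matrices of each piece entrywise by one rational distance matrix with positive off-diagonal entries and cost close to 1. Multiply it by a rational number slightly larger than the measure of the piece, and call the result $D_s$. We can arrange that $\sum_sc_{\tau_s}(D_s)\le1+\epsilon$, and we have $\psi(h)\ge\int W_D(h\cdot z_\tau)\,d\pi$.

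Define a seminorm on matrices by

$$\nu(U)=\inf\Big\{\sum_rN(v_r)\psi(h_r):U=\sum_rv_rh_r^T\Big\}.$$

Then $\nu(I)\ge\lambda$. By the Hahn–Banach theorem, some functional $U\mapsto\sum A_{ij}U_{ij}$ is bounded by $\nu$ and agrees with it at $I$. Thus $\operatorname{tr}A\ge\lambda$, and $v^TAh\le N(v)\psi(h)$ for all $v,h$. □

A *template* has a finite set $Y$ of *sites* and a finite set of *cells*. A cell $\gamma$ has a type, whose data we denote by $k_\gamma,z_{\gamma a},c_\gamma$. It also has distinct sites $y_{\gamma1},\dots,y_{\gamma k_\gamma}$, a rational distance matrix $D_\gamma$ with positive off-diagonal entries, and a rational weight $p_\gamma>0$.

A *step* from $y_{\gamma a}$ to $y_{\gamma a'}$ through $\gamma$ has length $(D_\gamma)_{aa'}$. A *walk* is a sequence of consecutive steps. The *imbalance* of the template is

$$\beta(y)=\sum_{(\gamma,a):\,y_{\gamma a}=y}p_\gamma z_{\gamma a}.$$

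**Lemma 2.** *For every $\epsilon\in(0,1)$ there are a template, a map $\phi:Y\to\mathbb R^d$ and an integer $\sigma$ bounding all step lengths, such that*

$$\sum_\gamma p_\gamma c_\gamma(D_\gamma)\le1+\epsilon,\qquad\langle\phi,\beta\rangle\ge\lambda-\epsilon,\qquad\sigma\|\beta\|\le\epsilon^3, \tag{6}$$

*and, whenever a walk of length $\ell$ joins $y$ to $y'$,*

$$N^*(\phi(y')-\phi(y))\le\ell+\sigma. \tag{7}$$

**Proof.** Apply Lemma 1 with $\epsilon/2$, and write $z_{sa}$ for the loads of $\tau_s$. Let $\Omega$ be the set of pairs $(s,a)$, and let $e_{sa}$ be the unit vectors of Euclidean space $\mathbb R^\Omega$. Define $J:\mathbb R^d\to\mathbb R^\Omega$ by $(Jh)_{sa}=h\cdot z_{sa}$, and let $J^+$ be its pseudoinverse.

Then $P=JJ^+$ is the orthogonal projection onto the range of $J$. Let $Q$ be the complementary projection. By (5), $Jh=0$ implies $Ah=0$, so $AJ^+J=A$. Put $\phi(y)=AJ^+y$.

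Let $t$ be a large integer. In this proof, the constants in $O(\cdot)$ do not depend on $t$. Put

$$T=t^{-2}P+t^{-1}Q,\qquad Y_j=\{x\in\mathbb Z^\Omega:|Tx|\le j\}.$$

Comparing volumes of unit cubes gives $|Y_3|\le7^{|\Omega|}|Y_1|$ for large $t$. Fix a smooth $\rho_0:\mathbb R^\Omega\to[0,1]$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Put $\rho(x)=\rho_0(Tx)$ and $\bar\rho=\sum_{x\in Y_2}\rho(x)\ge|Y_1|$.

The set of sites is $Y_3$. For each $x\in Y_2$ and each $s$, take a cell of type $\tau_s$ with sites $x+e_{sa}$, matrix $D_s$ and weight $\rho(x)/\bar\rho$. The weighted cost of the cells is $\sum_sc_{\tau_s}(D_s)\le1+\epsilon/2$. Since $\phi$ is linear and the loads of a cell sum to zero,

$$\langle\phi,\beta\rangle=\sum_{s,a}\phi(e_{sa})\cdot z_{sa}=\operatorname{tr}(JAJ^+)=\operatorname{tr}A\ge\lambda.$$

The second derivatives of $\rho$ are $O(t^{-2})$. Hence, for a unit vector $h$, Taylor's formula gives

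$$\bar\rho\;h\cdot\beta(y)=\sum_{s,a}\rho(y-e_{sa})\,h\cdot z_{sa}=-\nabla\rho(y)\cdot Jh+O(t^{-2}).$$

The first term on the right is also $O(t^{-2})$, because $TJh=t^{-2}Jh$. Summing over the sites yields $\|\beta\|=O(t^{-2})$.

Now take a walk of length $\ell$ from $y$ to $y'$, and put $u=y'-y$. Every step adds some $e_{sa'}-e_{sa}$ and has length $(D_s)_{aa'}$. So each vector $u_s=(u_{sa})_a$ has sum zero, and $\sum_sW_{D_s}(u_s)\le\ell$. Moreover, $|Qu|\le6t$. By (5),

$$N^*(\phi(u))\le\psi(J^+u)=\sum_sW_{D_s}\big((u-Qu)_s\big)\le\ell+O(t).$$

We can therefore take $\sigma=O(t)$, which makes $\sigma\|\beta\|=O(1/t)$. Choose $t$ large, and replace the weights by sufficiently close positive rationals. □

Fix such a template. An *unfolding* is a finite tree with a graph homomorphism into the site–cell incidence graph. Its vertices over sites are its *points*. It inherits steps, their lengths and $\phi$ from the template. The distance between two points is the length of a shortest walk in the unfolding.

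**Lemma 3.** *Let $\mathcal S$ be a family of shipments on an unfolding, with nonnegative real multiplicities and total delivery $b$. Then*

$$\langle\phi,b\rangle\le(1+\epsilon)\operatorname{cost}(\mathcal S)+12\sigma\|b\|/\epsilon.$$

**Proof.** Root the unfolding at a point. Consider a cell vertex with parent $x_0$, and order its children $x_1,\dots,x_j$ by the length of the step from $x_0$. Replace the cell vertex by a path $x_0x_1\cdots x_j$, on which the distance from $x_0$ to each $x_i$ is that step length. This produces a rooted tree $\mathcal T$ on the points, with edge lengths at most $\sigma$. By the triangle inequalities, no distance has increased.

Suppose that $x$ is an ancestor of $x'$ in $\mathcal T$. In the unfolding, $x'$ lies in the subtree of $x$, or in the subtree of a sibling of $x$ that is at least as deep. So a walk of length at most $\operatorname{dist}_{\mathcal T}(x,x')+\sigma$ joins them. By (7),

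$$N^*(\phi(x')-\phi(x))\le\operatorname{dist}_{\mathcal T}(x,x')+2\sigma. \tag{8}$$

For an edge $e$ of $\mathcal T$, let $\ell_e$ be its length and $b_e$ the total delivery below it. The $\mathcal T$-distance matrix of a shipment is $\sum_e\ell_e\delta_{S_e}$, where $S_e$ is the set of its indices placed below $e$ and the sum is over the edges separating its points. The functions (1) are nondecreasing and superadditive, and $c_\tau(\delta_S)\ge N(z_\tau(S))$. Summing over the shipments gives

$$\operatorname{cost}(\mathcal S)\ge\sum_e\ell_eN(b_e)=\int_0^\infty f(\theta)\,d\theta. \tag{9}$$

Here $f(\theta)$ is the sum of $N(b_e)$ over the edges leading from depth less than $\theta$ to depth at least $\theta$.

Put $\omega=3\sigma/\epsilon$. For a point $x$, let $x^0$ be the root. For $1\le i\le\operatorname{depth}(x)/\omega$, let $x^i$ be the first point of depth at least $i\omega$ on the path to $x$. Expand $\phi(x)-\phi(x^0)$ as a telescoping sum along $x^0,x^1,\dots,x$. By (8), every term has dual norm at most $\omega+3\sigma$.

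The term $\phi(x^i)-\phi(x^{i-1})$ is common to all points in the subtree of $x^i$. Grouping these terms, and using $\sum_xb(x)=0$, we get

$$\langle\phi,b\rangle\le(1+\epsilon)\,\omega\Big(\sum_{i\ge1}f(i\omega)+\|b\|\Big). \tag{10}$$

Let $i\omega\le\theta<(i+1)\omega$. A subtree counted in $f(i\omega)$ consists of subtrees counted in $f(\theta)$ and of points with depth in $[i\omega,\theta)$. Hence $f(i\omega)$ exceeds $f(\theta)$ by at most the sum of $N(b(x))$ over the depths in $[i\omega,(i+1)\omega)$. Integrating over $\theta$ and summing over $i$ gives

$$\omega\sum_{i\ge1}f(i\omega)\le\int_0^\infty f(\theta)\,d\theta+\omega\|b\|.$$

Together with (9) and (10), this proves the lemma. □

### 2.2. The reduction

A *game* consists of a bipartite multigraph $(U,U',E)$, a set of $q$ labels, and a set of allowed label pairs for each edge. On each edge, every label of either end occurs in at most two allowed pairs. The *value* of the game is the largest fraction of edges that receive an allowed pair under a labelling of the vertices.

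We use the 2-to-2 Games Theorem in its bipartite form (Khot, Minzer and Safra, 2017, 2023; Dinur et al., 2018; Barak, Kothari and Steurer, 2019):

*For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.*

As is customary, we split the allowed pairs of each edge into two partial matchings, called its *halves*.

Fix $m$, a rational $\epsilon\in(0,1)$, and a template from Lemma 2. Put $R=\sigma/\epsilon^2$, and choose an integer $M\ge R$ with $N^*(\phi(y))\le\epsilon M$ for all $y$. From now on, the constants in $O(\cdot)$ depend only on the model.

Further constants $\Delta,\Delta',\delta,q,g$ will be chosen **in this order**. We require that $\Delta\ge2M|Y|/\epsilon$ and that every $\Delta p_\gamma$ be an integer multiple of $m$.

Given a game, let $n$ be a large multiple of $|E|$. Give each index $i\in\{1,\dots,n\}$ an *owner* in $U'$, so that $u'$ owns $n\deg(u')/|E|$ indices. A *place* is a pair $(y,i)$ of a site and an index. The instance is built in three stages.

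*Sampling.* For each cell $\gamma$, draw $2^{k_\gamma}\Delta p_\gamma n$ independent *samples*. To draw one, pick $u\in U$ with probability proportional to its degree. Then, independently for $a=1,\dots,k_\gamma$, pick uniformly:

- an edge $e_a$ at $u$;
- a half $\pi_a$ of $e_a$;
- an index $i_a$ owned by the other end of $e_a$.

The sample is incident with the places $(y_{\gamma a},i_a)$. Each $e_a$ is uniform on $E$, and each $i_a$ is uniform on $\{1,\dots,n\}$. Let $C_0n$ be the total number of samples.

*Pruning.* Delete, simultaneously, all samples at places incident with more than $\Delta'$ samples, and all samples on cycles of length at most $g$ in the place–sample incidence graph. Call the remaining incidence graph $G$.

*The metric.* A *node* is a place together with a label. Consider a remaining sample of $\gamma$ and a label $\alpha$ of its vertex $u$ for which all $\pi_a(\alpha)$ are defined. The nodes $(y_{\gamma a},i_a,\pi_a(\alpha))$ form a *block*, and we join them pairwise with the lengths $D_\gamma$. Blocks of the same sample are disjoint.

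Give each place a *port*, joined to its nodes by edges of length $R$. Join all ports to one *depot* by edges of length $M$. Let $X$ be the shortest-path metric of this graph. The port of $(y,i)$ has demand $\Delta\beta(y)$, and all other demands are zero.

Put $Z=\Delta n$. Extend $\phi$ to nodes and ports through their sites, and by zero to the depot. All demands are divisible by $m$, and

$$\mathrm{MST}\le2M|Y|n\le\epsilon Z,\qquad\langle\phi,b\rangle\ge(\lambda-\epsilon)Z,\qquad\|b\|\le\epsilon Z/R. \tag{11}$$

Pruning removes few samples. The degree of a place is a sum of independent indicators, with second moment bounded in terms of $C_0$. We choose $\Delta'$ so that, in expectation, at most $n$ samples are deleted because of large degrees.

A cycle through $j$ samples requires $j$ coincidences of indices. Given the edges $e_a$, the indices are independent, and each takes any given value with probability at most $|E|/n$. So the expected number of these cycles is at most $(k^2C_0|E|)^j$. For fixed $g$, we can thus take $n$ polynomial in $|E|$ and such that at most $2n$ samples in all are deleted in expectation.

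**Lemma 4.** *Let $\Delta$ be large enough in terms of the template, $\epsilon$ and $M$, and let $\delta\le1/\Delta$. If the game has value at least $1-\delta$, then $\mathrm{OPT}\le(1+O(\epsilon))Z$ with probability at least $0.9$.*

**Proof.** Fix an optimal labelling. Designate one half of each edge as correct. If the edge is satisfied, this is to be the half containing its label pair.

Call a sample *active* if all its halves are correct. Call it *good* if, in addition, all its edges are satisfied and it survives pruning. Let $n_{\gamma ai}$ count the good samples of $\gamma$ with $i_a=i$, and put

$$\mathrm{Err}=\sum_{\gamma,a,i}|n_{\gamma ai}-\Delta p_\gamma|.$$

The corresponding count of active samples is binomial with mean $\Delta p_\gamma$. In expectation, at most $k\delta C_0n+2n$ active samples fail to be good. Hence $\mathbb E\,\mathrm{Err}\le C_1\sqrt\Delta\,n$, where $C_1$ depends only on the model and the template.

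At each place, select the node bearing the label of the owner. Every good sample has a block of selected nodes, and we use that block as one shipment. The selected node of $(y,i)$ then receives $\Delta\beta(y)+r(y,i)$, where $\|r\|\le\kappa\,\mathrm{Err}$ and the vectors $r(y,i)$ sum to zero. Move this amount to the port, and move $r(y,i)$ on to the depot.

The result is a solution. By (6) and (11), its cost is at most

$$(1+\epsilon+\kappa\epsilon)Z+\Big(\max_\gamma c_\gamma(D_\gamma)+\kappa^2(R+M)\Big)\mathrm{Err}.$$

For large $\Delta$, Markov's inequality bounds the last term by $\epsilon Z$ with probability at least $0.9$. □

We now fix $\Delta$ and $\Delta'$. A set $L$ of nodes is *$K$-thin* if it has at most $K$ nodes at each place. Let $F(L)$ be the incidence graph between $L$ and the blocks that contain at least two nodes of $L$.

**Lemma 5.** *For every $K\ge1$ and $\xi>0$ there is a $\delta>0$, independent of $q$, with the following property. Suppose that the game has value at most $\delta$, and that $g$ is large enough in terms of $q$ and the preceding constants. Then, with probability at least $1-2^{-n}$, for every $K$-thin $L$ the graph $F(L)$ can be made a forest by deleting at most $\xi n$ blocks.*

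**Proof.** We show that many cycles force many samples to meet a set with a short description, and then that this is unlikely.

*Step 1.* The graph $F=F(L)$ has at most $\Delta'K|Y|n$ edges. Suppose that its cyclomatic number exceeds $\xi n$. Put $\ell=2+\lceil2\Delta'K|Y|/\xi\rceil$. Repeatedly delete a vertex of degree at most one, or the edges of an $\ell$-edge path whose inner vertices have degree two.

The first operation preserves the cyclomatic number. The second lowers it by at most one, and occurs at most $\xi n/2$ times. So the final graph $F'$ has at least $\xi n/2$ edges. A sample has at most $kK$ blocks in $F$. Hence at least $\xi n/(2k^2K)$ samples have a block in $F'$.

Let $j\ge4$ be an integer, fixed in Step 2, and assume $g\ge2j\ell$. Take a block $B$ of $F'$ and two of its neighbours $x_1,x_2$. Leave $B$ through $x_1$, and continue without backtracking up to the next vertex of degree at least three. This *segment* has at most $\ell$ edges. Continue from its end in two directions, and so on, for $j$ generations of segments. Do the same through $x_2$.

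The projection of $F$ to $G$ is injective on the neighbours of each vertex, and $G$ has girth greater than $2j\ell$. Therefore all the blocks encountered, including $B$, belong to distinct samples.

Mark each sample independently with probability $1/(10\ell)$. A segment, without its first vertex, contains no marked block with probability at least $0.9$. Since $0.9(1-\frac14)>\frac12$, induction shows that a chain of $j$ unmarked segments starts through $x_1$ with probability at least $\frac12$. The same holds independently for $x_2$.

Let $L^*$ consist of the nodes whose component, after the marked blocks are removed from $F$, has at least $j/2$ nodes. With probability at least $1/(40\ell)$, the block $B$ is marked and $x_1,x_2\in L^*$.

Say that a sample *hits* a set of nodes if one of its blocks contains two nodes of the set. We have shown that, for some marking, at least $\xi'n$ marked samples hit $L^*$, where $\xi'=\xi/(80\ell k^2K)$. This constant does not depend on $j$ or $q$.

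*Step 2.* In this step we consider all $C_0n$ samples, and define their blocks regardless of pruning. Fix which draws are marked, and condition on the unmarked draws.

Form a graph $H$ on the nodes of those places that are incident with at most $\Delta'$ unmarked samples. Two nodes are adjacent if they share an unmarked block. Then $H$ has degree at most $k\Delta'$. Any set $L^*$ arising in Step 1 is a $K$-thin set of vertices of $H$, and each of its components in $H$ has at least $j/2$ nodes.

Such a set is determined by one root in each component and by the answers to at most $k\Delta'K|Y|n$ membership questions, asked while exploring from the roots. There are at most $2K|Y|n/j$ roots among $q|Y|n$ nodes. Choose $j$ so large that there are at most $2^n$ choices of roots. The number of candidates for $L^*$ is then at most $2^{(1+k\Delta'K|Y|)n}$. This bound does not involve $q$.

*Step 3.* Fix a $K$-thin set $L^*$, a cell $\gamma$ and two positions $a\ne a'$. Let $\eta$ be the probability that a fresh sample of $\gamma$ has a block whose nodes in both positions lie in $L^*$.

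Label the game at random as follows. For $u\in U$, draw $e_a,\pi_a,i_a$ as in the sampling stage. Choose uniformly among the at most $K$ labels $\alpha$ with $(y_{\gamma a},i_a,\pi_a(\alpha))\in L^*$. For $u'\in U'$, draw an index $i$ that it owns. Choose uniformly among the labels of $L^*$ at $(y_{\gamma a'},i)$. Empty choices are resolved arbitrarily.

This labelling satisfies a uniformly random edge with probability at least $\eta/K^2$. So $\eta\le K^2\delta$, and a fresh sample hits $L^*$ with probability at most $k^2K^2\delta$.

Now take a union bound over the markings, the candidates for $L^*$, and the sets of marked samples that hit it. The outcome of Step 1 has probability at most

$$2^{(2C_0+1+k\Delta'K|Y|)n}\,(k^2K^2\delta)^{\xi'n}.$$

This is at most $2^{-n}$ for small enough $\delta$. A graph of cyclomatic number at most $\xi n$ becomes a forest after deleting at most $\xi n$ edges, and hence also after deleting their blocks. □

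**Lemma 6.** *For suitable $\delta$ and $g$, if the game has value at most $\delta$, then with probability at least $0.9$ every $1/m$-integral solution costs at least $(\lambda-O(\epsilon))Z$.*

**Proof.** It suffices to consider solutions of cost at most $\lambda Z$. Discard the shipments whose points all coincide. Call the others *short*, *medium* or *long* according as their diameter lies in $(0,R)$, $[R,M)$ or $[M,\infty)$. By (4), the medium shipments have total multiplicity $O(Z/R)$, and the long ones $O(Z/M)$.

For a short or medium shipment, fix a shortest path between each two of its points. The union of these paths is its *track*. Tracks avoid the depot, and short tracks also avoid the ports. The edge lengths have a positive lower bound depending only on the template. So there is a constant $C_2$, independent of $\delta,q,g$, such that each track has at most $C_2$ vertices and edges, and the total multiplicity of the shipments is at most $C_2n$.

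*Removing places with heavy traffic.* The *traffic* of a place is the total multiplicity of the tracks that visit its nodes or its port. Let $n_\theta$ be the number of places with traffic above $\theta$. Then $\sum_{\theta\ge1}n_\theta\le C_2^2n$. Since the harmonic series diverges, there is a constant $\theta_0$ such that some positive integer $\theta\le\theta_0$ satisfies

$$\theta\,n_\theta\le\frac{n}{k\Delta'+\Delta\|\beta\|}. \tag{12}$$

Call a place *heavy* if its traffic exceeds $\theta$, and *light* otherwise. A track that visits both kinds visits a light place sharing a sample with a heavy one. By (12), these mixed tracks have total multiplicity at most $k\Delta'n_\theta\theta\le n$. Also by (12), the heavy places contribute at most $n$ to $\|b\|$.

Retain only the short and medium shipments whose tracks visit no heavy place. At light places, their delivery differs from $b$ only by the deliveries of long and mixed shipments. Elsewhere it is zero. Since $n\le Z/M$, their delivery is within $O(Z/M)$ of $b$ in the norm $\|\cdot\|$.

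*Removing cycles.* At most $m\theta_0$ distinct shipments visit a light place. So the set $L$ of nodes on retained short tracks is $K$-thin, with $K=m\theta_0C_2$. We choose $\delta$ by applying Lemma 5 to this $K$ and to $\xi=1/(k\theta_0)$. Neither constant depends on the solution or on $\delta,q,g$. We also require $g\ge2C_2$.

Delete at most $\xi n$ blocks to make $F(L)$ a forest, and discard the short shipments whose tracks use them. Their total multiplicity is at most $\xi n\cdot k\theta\le n$.

Let $b'$ and $b''$ be the deliveries of the remaining short and medium shipments, respectively. Then $\|b-b'-b''\|=O(Z/M)$ and $\|b''\|=O(Z/R)$. By (11) and the choice of $M$,

$$\langle\phi,b'+b''\rangle\ge(\lambda-O(\epsilon))Z,\qquad\|b'\|=O(Z/R). \tag{13}$$

*Bounding the value delivered.* Each component of the forest is an unfolding. Each remaining short shipment lies in one component together with its track, so its cost there is unchanged. Apply Lemma 3 to each component.

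The track of a medium shipment projects to a connected subgraph of $G$ with at most $2C_2$ edges. This subgraph is a tree, and hence an unfolding. The projection preserves $\phi$ and does not increase the distances between the points of the shipment. Apply Lemma 3 to each medium shipment separately.

Adding all these inequalities gives

$$\langle\phi,b'+b''\rangle\le(1+\epsilon)\operatorname{cost}+\frac{12\sigma}{\epsilon}\,O(Z/R)=(1+\epsilon)\operatorname{cost}+O(\epsilon Z).$$

Comparison with (13) proves the lemma. □

**Proof of Theorem 1.** Run the construction with a parameter $\epsilon'$ in place of $\epsilon$. Take $\delta$ small enough for Lemmas 4 and 6, then $q$ from the 2-to-2 Games Theorem, then $g$. The construction takes randomized polynomial time.

For a game of value at least $1-\delta$, the supposed algorithm returns cost at most $(\lambda-\epsilon+O(\epsilon')+C\epsilon')Z$, by Lemma 4 and (11). For a game of value at most $\delta$, it returns cost at least $(\lambda-O(\epsilon'))Z$, by Lemma 6. Each statement holds with probability at least $0.9$. For small $\epsilon'$, this distinguishes the two cases. □

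**Proof of Theorem 2.** Use the same construction with the following game. There are two vertices, with labels in $\mathbb Z_q$, and one edge for each $e\in\mathbb Z_q$. Edge $e$ allows the label differences $e$ and $e+1$, and its halves are the two shifts. The value is $2/q$, so Lemma 6 applies for large $q$.

Every sample now has $q$ blocks, which partition the nodes of its places. Give each block of a remaining sample of $\gamma$ the multiplicity $2^{-k_\gamma}/q$. Repeat the proof of Lemma 4, with $n_{\gamma ai}$ equal to $2^{-k_\gamma}$ times the number of remaining samples of $\gamma$ with $i_a=i$. The delivery at a place is now shared equally by its nodes. This gives $\mathrm{LP}\le(1+O(\epsilon'))Z$ with probability at least $0.9$. Some outcome satisfies both bounds, and (11) completes the proof. □

## 3. Approximation algorithms

Fix $\epsilon>0$ and a decomposition $I=\sum_rv_rh_r^T$ of ratio less than $\lambda+\epsilon$. We may assume that it is rational. Indeed, approximate its vectors by rational ones, and correct the error with $d$ further terms. By compactness of $\mathcal K$, the ratio changes arbitrarily little.

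Rescale the terms so that each $h_r$ is integral. The linear program (2) has rational optimal solutions. So, for some integer $m\ge1$, every vector $mv_r$ can be moved with integer multiplicities at price exactly $mN(v_r)$. These data depend only on the model and on $\epsilon$.

The algorithm has two phases.

*Phase 1.* Root a minimum spanning tree on the points with nonzero demand. Along each edge, move towards the child the total demand of its subtree, reduced modulo $m$ to a vector in $\{0,\dots,m-1\}^d$. The remaining demand $b'$ is divisible by $m$.

*Phase 2.* For each $r$, find an integral optimal solution of the transportation problem on $X$ with net demands $h_r\cdot b'(x)/m$. For each unit that it sends from $x$ to $x'$, move $mv_r$ from $x$ to $x'$.

Phase 2 delivers $\sum_rv_r(h_r\cdot b')=b'$, so the output is a solution. With multiplicities written in binary, the running time is polynomial.

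**Theorem 3.** *There is a constant $C$, depending only on the model and on $\epsilon$, such that the algorithm returns a solution of cost at most $(\lambda+\epsilon)\mathrm{LP}+C\,\mathrm{MST}$. If all demands are divisible by $m$, the cost is at most $(\lambda+\epsilon)\mathrm{LP}$.*

**Proof.** Phase 1 moves vectors from a fixed finite set along the tree. So it costs at most a constant times MST.

Let an optimal fractional solution use shipments $j$ with types $\tau_j$, distance matrices $D_j$ and multiplicities $y_j$. Write $W$ for transportation cost in $X$. The cost of Phase 2 is

$$\sum_rN(v_r)W(h_r\cdot b')\le\sum_rN(v_r)W(h_r\cdot b)+C'\,\mathrm{MST} \tag{14}$$

$$\le\sum_jy_j\sum_rN(v_r)W_{D_j}(h_r\cdot z_{\tau_j})+C'\,\mathrm{MST} \tag{15}$$

$$\le(\lambda+\epsilon)\mathrm{LP}+C'\,\mathrm{MST} \tag{16}$$

for a constant $C'$. In (14) we use that $b-b'$ is delivered by bounded flows on the tree. Inequality (15) is the subadditivity of $W$, and (16) follows from (3). If $m$ divides all demands, Phase 1 does nothing and $b'=b$. □

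Theorems 1 and 3 together give the main result. Theorems 2 and 3 determine the asymptotic integrality gap.

The additive term in Theorem 3 cannot be dropped in general. Take $d=1$ and two types, with loads $1,-1$ and $2,-2$ and the same price. Then $\lambda=1$, but moving a single unit between two points has $\mathrm{OPT}=2\,\mathrm{LP}$.

## 4. Special cases

Let $N$ be any norm on $\mathbb R^d$. In the *$N$-flow problem* we are given a connected undirected graph with edge lengths $\ell_e$ and demands in $\mathbb Z^d$ of sum zero. We seek a flow with values $f_e\in\mathbb Z^d$ that meets the demands and minimizes $\sum_e\ell_eN(f_e)$. Here LP refers to real flows, and MST to shortest-path distances.

The *absolute projection constant* of a finite-dimensional normed space is the supremum, over all Banach spaces containing it isometrically, of the least norm of a projection onto it. It equals the infimum of $\|S\|\,\|T\|$ over all factorizations $ST$ of its identity map through spaces $\ell_\infty^n$ (see Tomczak-Jaegermann, 1989).

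**Theorem 4.** *Let $N$ be a norm on $\mathbb R^d$, and let $\lambda^*$ be the absolute projection constant of $(\mathbb R^d,N^*)$. For every $\epsilon>0$ there are a constant $C$ and a polynomial algorithm that finds an $N$-flow of cost at most $(\lambda^*+\epsilon)\mathrm{LP}+C\,\mathrm{MST}$. Unless* NP $\subseteq$ BPP, *no polynomial algorithm guarantees $(\lambda^*-\epsilon)\mathrm{OPT}+C\,\mathrm{MST}$, for any $C$.*

**Proof.** Suppose first that the unit ball of $N$ is a rational polytope. Take a finite set of nonzero integer vectors containing the unit vectors and a positive multiple of each vertex. For each such $z$, introduce a type with loads $z,-z$ and cost $N(z)D_{12}$. The norm (2) of this model is $N$.

A solution on the shortest-path metric gives a flow of no greater cost. Conversely, real flows give fractional solutions of no greater cost. By Cramer's rule applied to (2), integer flows give $1/m$-integral solutions for a fixed $m$. So Theorems 1 and 3 apply.

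By convexity, condition (3) now says that

$$\sum_rN(v_r)\,|h_r\cdot z|\le\Lambda\,N(z)\quad\text{for all }z\in\mathbb R^d.$$

The maps $z\mapsto(N(v_r)\,h_r\cdot z)_r$ and $e_r\mapsto v_r/N(v_r)$ factor the identity of $(\mathbb R^d,N)$ through a space $\ell_1^n$, with norms at most $\Lambda$ and 1. Conversely, every such factorization gives a decomposition whose ratio is at most the product of the two norms. Transposing, we obtain $\lambda=\lambda^*$.

An arbitrary norm is within a factor $1+\eta$ of a rational polyhedral norm, for any $\eta>0$. This replacement changes all costs, and the projection constant, by at most that factor. □

Table 1 lists some of the resulting thresholds. The third row gives the asymptotic approximability of single-commodity robust network design with integer capacities, for every fixed number of scenarios.

**Table 1.** Asymptotic thresholds for integer flows of $d$ commodities, assuming NP $\not\subseteq$ BPP

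| Norm $N$ | $d$ | Threshold | Source of the projection constant |
|---|---|---|---|
| Euclidean | 2 | $4/\pi$ | Grünbaum (1960) |
| Euclidean | 3 | $3/2$ | Rutovitz (1965) |
| Maximum | any | mean absolute value of a sum of $d$ independent random signs | Grünbaum (1960) |
| Worst norm | 2 | $4/3$ | Chalmers and Lewicki (2010) |
| Worst norm | 3 | $(1+\sqrt5)/2$ | Deręgowska and Lewandowska (2023) |
| Any norm | any | at most $\sqrt d$ | Kadec and Snobar (1971) |

Finally, we return to assignment problems, with no dummy points and no additive term.

**Theorem 5.** *Let $c$ have the form (1), and let $\lambda$ be the constant of its assignment model. Unless* NP $\subseteq$ BPP, *metric $k$-dimensional assignment with cost $c$ has no polynomial algorithm with ratio $\lambda-\epsilon$, for any $\epsilon>0$. For $T\Delta$ and $S\Delta$, we have $\lambda=\frac43$.*

**Proof.** Take an instance from Section 2.2. At each $x\in X$, put $n_0+b_a(x)$ points of the $a$-th set for $a<k$, and $n_0$ points of the $k$-th set. For large $n_0$ these numbers are nonnegative, and the sets have equal sizes. Every assignment is a solution of the transshipment instance, so Lemma 6 applies to it.

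The solution of Lemma 4 has at most a constant times $Z$ shipments of positive cost. For a polynomially bounded $n_0$, it can therefore be completed to an assignment by groups of coincident points. The first statement follows as in Theorem 1.

Now let $k=3$. Put $c_0=c(\delta_{\{a\}})$, which is 2 for $T\Delta$ and 1 for $S\Delta$. The unit ball of $N$ is the affinely regular hexagon with vertices $\pm z_a/c_0$. Since the loads sum to zero, $N^*(h)=\sum_a|h\cdot z_a|/(2c_0)$. Take traces in a decomposition of ratio $\Lambda$, and use (3) with $D=\delta_{\{a\}}$:

$$2=\sum_rv_r\cdot h_r\le\frac1{2c_0}\sum_a\sum_rN(v_r)\,|h_r\cdot z_a|\le\frac32\Lambda.$$

So $\lambda\ge\frac43$.

For the converse, let $h_{a'a}$ have inner product 1 with $z_{a'}$, $-1$ with $z_a$, and 0 with the third load. For each $a$ we have $I=\sum_{a'\ne a}z_{a'}h_{a'a}^T$. For the average of these three decompositions, the left-hand side of (3) is $\frac23c_0$ times the perimeter. In both problems this is at most $\frac43c(D)$. □

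The last three decompositions correspond to matching one of the three sets with each of the other two, as in the analysis of Crama and Spieksma. Their algorithm attains $\lambda$ with neither dummy points nor an additive term. For a general cost (1), we have proved only that $\lambda$ is a lower bound in that stricter setting. We leave open for which costs it is attained there.
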